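# A Sharp Rank Law for Spectral Bias: An Example in Low-Rank Random-Feature Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank random-feature networks have been proposed as a remedy for spectral bias, with the prediction that an intermediate rank learns oscillations fastest. We construct an example in which this prediction can be proved, and we determine the size of the effect up to logarithms. The network has two bias-free ReLU layers of frozen features joined by $r$ trainable channels. It follows mean-field gradient flow on Gaussian inputs in $\mathbb R^d$ from a random orthogonal channel map, which stays linear by symmetry. The target has a linear component and a typical spherical-harmonic component of even degree $k$. Both depend on the same $m$ hidden coordinates, with $3\le m<d$. As $k\to\infty$, ranks below $m$ never recover the oscillatory component, and each rank $m\le r\le d$ recovers it in time $k^{(r+2)/2}$, up to one logarithm. Every surplus channel therefore costs about $\sqrt k$. Within the symmetric class of weights, no rank and no bounded initialization improves on the exponent $(m+2)/2$. If the linear component is removed, the advantage of low rank disappears, and ranks $r\le d-m$ need exponential time.

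## 1 Introduction

A low-rank random-feature network alternates wide layers of frozen features with a few trainable channels. The paper *Global Convergence and Better Spectral Bias in Low-Rank Neural Networks* [1] proposes that the number of channels controls spectral bias and that the best choice is intermediate. Its convergence theorem assumes that the trajectory converges and gives no rate. Its rank prediction rests mainly on a geometric heuristic and on calibrated proxy curves. How much training time can the choice of rank actually save?

Approximation theory cannot answer this question. A network with more channels contains every network with fewer, at the same weight norm. Any advantage of low rank must therefore come from the trajectory, which has to be followed far from its initialization.

We answer the question for a family of targets in the two-hidden-layer mean-field architecture of [1], with bias-free ReLU features and Gaussian inputs. The target depends on an unknown $m$-dimensional subspace $E\subset\mathbb R^d$, where $3\le m<d$. It has a linear component and a typical oscillatory component of even degree $k$. The channel map starts as a random orthogonal projection, independent of $E$, and remains linear by a parity symmetry. Both layers are trained together at equal learning rates. Up to a factor $\log k$, the time needed to recover the oscillatory component is

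$$
T_r\approx\begin{cases}\infty,& r<m,\\ k^{(r+2)/2},& m\le r\le d.\end{cases}
$$

The linear component is learned first. It turns $m$ channels onto $E$, but gives the network no reason to remove the other $r-m$. A frozen second-layer feature responds to the oscillation only if its effective input direction lies within an angle of about $1/k$ of $E$. Each surplus channel thus divides the fraction of useful features by $k$, and the gradient norm by $\sqrt k$.

**Contributions.** In this setting we prove three things:

- The exponent of the recovery time is determined at every rank $r\le d$. Rank $m$ is the unique optimum. It beats full rank by $k^{(d-m)/2}$ up to a logarithm, and it reaches any fixed loss level without a convergence assumption.
- No rank and no bounded initialization in the symmetric class achieves a smaller exponent.
- The gain is created by the low frequencies of the target. Without them, no rank improves on the exponent of full rank, and small ranks are exponentially slower.

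## 2 Related Work

This section compares the result with earlier work on bottlenecks, spectral bias and over-parameterization, and credits the tools we borrow.

**Low rank and bottlenecks.** The architecture is that of [1], which is closely related to the multi-component networks of Zhang, Zhao, Zhong and Zhou [24]. Littwin et al. [16] observed that a finite bottleneck accelerates an infinitely wide network, and explained the effect for linear networks. Jacot [12] studies bottleneck rank through representation cost. We know of no earlier bounds that determine how the frequency exponent of a nonlinear network's training time depends on its rank.

**Spectral bias.** Following Rahaman et al. [18], sharp frequency-dependent rates have been derived in kernel regimes [5, 6]. The ReLU random-feature kernel in dimension $d$ has eigenvalues of order $k^{-(d+2)}$ at even degrees [3]. Training two factors can replace an inverse eigenvalue by roughly its square root. This is known in linear or diagonal models [19, 8, 14]. We prove it for a nonlinear link and show that the rank takes the place of the dimension.

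**Multi-index models.** With a linear channel map, our network has the form $g(Ax)$. Bietti, Bruna and Pillaud-Vivien [7] and Li and Ruan [15] study gradient flows for such models in which the link $g$ is optimized instantaneously. We measure the time needed to learn the link. The idea that low-degree terms reveal directions needed by high-degree terms is the staircase mechanism of Abbe, Boix-Adserà and Misiakiewicz [2].

**Slowdown from over-parameterization.** Surplus neurons or surplus rank can turn linear convergence into sublinear convergence near a minimizer [23, 22]. Our slowdown occurs at fixed accuracy, and its exponent grows with each added channel.

**Tools.** Our initialization is a mean-field form of the looks-linear initialization [4]. We use the balancedness law [11] and an energy bound on weight displacement, as in Wojtowytsch and E [21]. The growth estimate adapts the normalized-margin argument of Lyu and Li [17] to the squared loss.

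## 3 Each Surplus Channel Raises the Exponent by One Half

This section introduces the network and the target, and states the rank law.

### 3.1 Mean-Field Formulation

Let $\varphi(u)=2\max(u,0)=u+|u|$. The input $x\in\mathbb R^d$ and the frozen features $\xi\in\mathbb R^d$ and $a\in\mathbb R^r$ are standard Gaussian. The network is

$$
f(x)=\mathbb E_\xi[w_1(\xi)\varphi(\xi\cdot x)]\in\mathbb R^r,\qquad
F(x)=\mathbb E_a[w_2(a)\varphi(a\cdot f(x))]\in\mathbb R^{m+1}. \tag{1}
$$

We write $\|\cdot\|$ for Frobenius and Gaussian $L^2$ norms. Spheres carry their uniform probability measure.

Fix $3\le m<d$ and $P\in\mathbb R^{m\times d}$ with orthonormal rows spanning $E$. Let $Y$ be a real spherical harmonic of even degree $k$ on $\mathbb S^{m-1}$, with $\int Y^2=1$. The target is

$$
F^\star(x)=(Px,\;y(x)),\qquad y(x)=\psi(Px),\qquad \psi(z)=\frac{|z|}{\sqrt m}\,Y\!\Big(\frac z{|z|}\Big), \tag{2}
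$$

so that $\|y\|=1$. We call $Y$ *typical* if it has the three properties listed in Appendix C. For large $k$, a uniformly random $Y$ is typical with probability at least $1-1/k$.

The weights follow the $L^2$ gradient flow of $\mathcal L=\frac12\|F-F^\star\|^2$, starting from $w_1(\xi)=A_0\xi$ and $w_2=0$. Here $A_0\in\mathbb R^{r\times d}$ has orthonormal rows and is *in general position*: its restrictions to $E$ and to $E^\perp$ have maximal rank. A Haar-distributed $A_0$ has this property almost surely.

Appendix A shows that the flow preserves the *symmetric class*

$$
w_1(\xi)=A\xi,\qquad w_2(a)=(Ba,\;w(a)),\qquad w\text{ even}. \tag{3}
$$

On this class it is the gradient flow, in $W=(A,B,w)$, of

$$
\mathcal L=\tfrac12\|BA-P\|^2+\tfrac12\|y-h\|^2,\qquad h(x)=(\Phi_Aw)(x):=\mathbb E_a\big[w(a)\,|a\cdot Ax|\big]. \tag{4}
$$

For $r\ge m$, the proof includes existence and uniqueness up to the times considered. Where uniqueness is not asserted, our lower bounds hold for every solution of this reduced flow that satisfies $\dot{\mathcal L}=-\|\dot W\|^2$.

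As in [1], we measure spectral bias by the recovered fraction of the target mode. For fixed $\delta\in(0,\frac12)$, put

$$
\rho(t)=\langle y,h_t\rangle,\qquad T_r=\inf\{t:\rho(t)\ge1-\delta\}. \tag{5}
$$

**Theorem 3.1 (Rank law).** *In the setting above, let $1\le r\le d$. There are $c,C,k_0>0$, depending only on $d,\delta,P,A_0$, such that the following holds for every even $k\ge k_0$ and every typical $Y$.*

*(a) If $r<m$, then $\rho(t)\le Ck^{-1/8}$ and $\mathcal L(t)\ge\frac12$ at all times. In particular, $T_r=\infty$.*

*(b) If $r=m$, then*
$$c\,k^{(m+2)/2}\log k\le T_m\le C\,k^{(m+2)/2}\log k .$$
*The total loss also reaches $\delta$ by time $Ck^{(m+2)/2}\log k$.*

*(c) If $m<r\le d$, then*
$$c\,k^{(r+2)/2}\le T_r\le C\,k^{(r+2)/2}\log k .$$
*Moreover, $\mathcal L(t)\ge\frac12-Ck^{-(r+2)/2}$ for all $t\le ck^{(r+2)/2}$.*

Thus, when rank $m$ reaches loss $\delta$, every other rank still has loss at least $\frac12-o(1)$. The upper bound in (c) concerns recovery. At time $T_r$ the cosine between $h$ and $y$ is at least $\sqrt{(1-\delta)/2}$, but we do not prove that the loss is then small.

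**Proof idea.** The central quantity is the signal $\Gamma=\|\Phi_A^*y\|$ available to the readout. Once the linear component is fitted, $A$ acts as $\mu I$ on $E$ and as $\nu I$ on $r-m$ irrelevant directions. An exact formula for the correlation of $y$ with one ReLU feature gives

$$
\Gamma\asymp k^{-(m+2)/2}\,\mu\,\min\{1,\mu/(k|\nu|)\}^{(r-m)/2}.
$$

At first $\mu$ and $\nu$ are of order one, so $\Gamma\asymp\varepsilon:=k^{-(r+2)/2}$. The energy identity then keeps the weights nearly fixed for a time $c/\varepsilon$. This gives the lower bound.

For the upper bound, let $G=\frac12-\mathcal L$. A gradient inequality with asymptotically sharp constant shows that $G/\|A\|^2$ never loses more than a constant factor. It follows that $\dot G\ge c\varepsilon G$.

This argument requires $A$ to remain nearly isotropic on $E$ while its norm grows polynomially in $k$. The oscillation itself enforces this. A small change in the shape of $A$ makes $\Phi_A^*y$ almost orthogonal to its former value, so the readout would have to be rebuilt. The direction of the readout travels a total distance of only $O(\log k)$, which allows too few rebuildings for the shape to drift. Appendix D gives the full proof. □

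## 4 Limits of the Low-Rank Advantage

This section shows that the exponent attained by rank $m$ is optimal in the symmetric class, and that it depends on the linear component.

**Theorem 4.1 (Limits of the speedup).** *Let $k$ be even and large, and let $Y$ be typical.*

*(a) For every rank $r\ge1$ and every initialization in the class (3),*
$$\rho(t)\le C\,k^{-(m+2)/2}\sqrt{\log k}\;\big(\|W(0)\|^2+t\,\mathcal L(0)\big),$$
*where $C$ depends only on $d$.*

*(b) Delete the linear component, that is, remove $B$ and the first term of (4). Start from $w=0$ and an $A_0$ with orthonormal rows in general position. With constants as in Theorem 3.1,*
$$T_r\ge e^{ck}\quad(r\le d-m),\qquad T_r\ge \frac{c\,k^{(d+2)/2}}{\sqrt{\log k}}\quad(d-m<r\le d),$$
*whereas $T_d\le Ck^{(d+2)/2}\log k$.*

By (a) and Theorem 3.1, the largest speedup over the orthogonally initialized full-rank network, among bounded initializations in this class, is $k^{(d-m)/2+o(1)}$. By (b), the same oscillatory function can favor low rank or penalize it exponentially, depending on the rest of the target. A rule for choosing rank cannot be based on the high-frequency spectrum alone.

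**Proof idea.** No unit feature has correlation larger than $Ck^{-(m+2)/2}\sqrt{\log k}$ with $y$, and the weights move by at most $\sqrt{t\mathcal L(0)}$. This gives (a). In (b), nothing aligns the channels with $E$. The fraction of features within angle $1/k$ of $E$ is then $O(k^{-(d-m)})$, and it is zero when $r\le d-m$. Details are in Appendix E. □

## 5 Conclusion

In this example the intermediate rank predicted by [1] exists and equals the intrinsic dimension of the target. Its advantage over full rank is a power of the frequency whose exponent grows with the ambient dimension. Low frequencies align the channels, and a tight bottleneck leaves no irrelevant channel to blur the oscillation.

Several restrictions remain. We treat population gradient flow at infinite width and fixed dimension. The parity symmetry keeps the channel map linear, and biases or nonlinear initial channels could change the law, especially for $r<m$. We also leave open the case $m=2$, the logarithmic gap in Theorem 3.1(c), and a matching upper bound for the loss when $r>m$.

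## A Symmetry Reduction and Well-Posedness

This section derives the reduced flow and its basic identities. Throughout the appendices, $k$ is large, constants do not depend on $k$, $Y$ or $t$, and $\varepsilon_j=k^{-(j+2)/2}$.

**Parity.** Put $g(z)=\mathbb E_a[w_2(a)\varphi(a\cdot z)]$ and $\Delta=F^\star-F$. The mean-field equations are

$$
\dot w_1(\xi)=\mathbb E_x\big[Dg(f(x))^\top\Delta(x)\,\varphi(\xi\cdot x)\big],\qquad
\dot w_2(a)=\mathbb E_x\big[\Delta(x)\,\varphi(a\cdot f(x))\big].
$$

In the class (3), $f(x)=Ax$ and $g(z)=(Bz,g_w(z))$ with $g_w$ even. The first $m$ coordinates of $\Delta$ are odd, the last is even, and $Dg(Ax)^\top\Delta(x)$ is odd. An odd function pairs only with the term $u$ of $\varphi(u)=u+|u|$, and an even function only with $|u|$. The vector field is therefore tangent to the class. Since $\xi\mapsto A\xi$ has $L^2$ norm $\|A\|$, the restricted flow is the gradient flow of (4).

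**Well-posedness.** Work with continuous, positively $1$-homogeneous weights, normed by their supremum on the unit sphere. The signs of $a\cdot z$ and $a\cdot z'$ differ on a fraction $O(|z-z'|/|z|)$ of directions, so

$$
\|Dg(z)-Dg(z')\|\le C\|w_2\|_\infty\,|z-z'|/|z| .
$$

Also, $\mathbb E[|x|^3/|Ax|]$ is locally bounded on matrices of rank at least two. Hence the vector field satisfies a Lipschitz estimate between any point of (3) with $\operatorname{rank}A\ge2$ and any nearby weights. Picard iteration gives a solution in (3), and Gronwall's inequality gives uniqueness among all weights.

The energy bound (7) below and the estimate $\|\dot w\|_\infty\le\|A\|\|y-h\|$ exclude blow-up in finite time. The solution therefore persists while the second singular value of $A$ stays away from zero.

**Identities.** Put $V=(B,w)$, $\ell=\|BA-P\|$, $\Gamma=\Gamma(A)=\|\Phi_A^*y\|$ and $G=\frac12-\mathcal L$. Then

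$$
G+\tfrac12\|h\|^2+\tfrac12\ell^2=\rho,\qquad |\rho|\le\Gamma\|w\|, \tag{6}
$$

$$
\dot G=\|\dot W\|^2,\qquad \|W(t)-W(s)\|^2\le(t-s)\big(G(t)-G(s)\big). \tag{7}
$$

The loss is invariant under $(A,V)\mapsto(sA,V/s)$ for $s>0$. Moreover, $\dot w=\Phi_A^*(y-h)$ gives $\langle w,\dot w\rangle=\rho-\|h\|^2$. From our initialization, therefore,

$$
\|A\|^2=r+\|V\|^2,\qquad \tfrac{d}{dt}\|w\|\le\Gamma. \tag{8}
$$

Bounding the operator norm by the Hilbert–Schmidt norm gives

$$
\|\Phi_A-\Phi_{A'}\|_{\rm op}\le\|A-A'\|. \tag{9}
$$

**Block form.** Let $r\ge m$ and $n=r-m$. By polar decomposition, we may rotate the channels so that $A_0P^\top$ is a positive definite $m\times m$ block above $n$ zero rows. Choose orthonormal coordinates $x=(x_1,x_2,x_3)\in\mathbb R^m\times\mathbb R^{d-r}\times\mathbb R^n$, with $x_1=Px$ and with $x_3$ given by the last $n$ rows of $A_0$. Then

$$
A=\begin{pmatrix}M&Z&0\\0&0&\nu I_n\end{pmatrix},\qquad B=(B_1\;\;0) \tag{10}
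$$

at time zero, with $M\succ0$, $M^2+ZZ^\top=I$, $\nu=1$ and $B_1=0$.

The loss and the initialization are invariant when $O(n)$ acts simultaneously on $x_3$ and on the last $n$ channels. By uniqueness, the form (10) persists. When using it, we write second-layer features as $(a,b)\in\mathbb R^m\times\mathbb R^n$ and put

$$
\mu=\frac{\|M\|}{\sqrt m},\qquad \bar M=\frac M\mu,\qquad
\Gamma_0=\varepsilon_m\,\mu\,\min\Big\{1,\frac{\mu}{k|\nu|}\Big\}^{n/2}.
$$

If $n=0$, we omit $b$ and $x_3$, set $\nu=0$, and read the minimum as $1$.

## B Correlation of the Target with ReLU Features

This section computes the signal and constructs the test directions used in the dynamics.

Let $Q_j^{(D)}$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S^{D-1}$, with $D\ge3$ and $Q_j^{(D)}(1)=1$. We use the classical estimates [20, §4.7 and §7.33]

$$
|Q_j^{(D)}(\cos\beta)|\le\min\{1,\,C(j\sin\beta)^{-(D-2)/2}\},\qquad |Q_j^{(D)}(0)|\asymp j^{-(D-2)/2}\quad(j\text{ even}). \tag{11}
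$$

By Rodrigues' formula, $(1-t^2)^{(m-3)/2}Q_k^{(m)}(t)$ is the second derivative of $(1-t^2)^{(m+1)/2}Q_{k-2}^{(m+4)}(t)/(m^2-1)$. The Funk–Hecke formula and two integrations by parts give, for unit $\omega$ and real $s$,

$$
\int Y(\theta)\,|\theta\cdot\omega+s|\,d\theta=c_k(s)Y(\omega),\qquad c_k(s)=C_m(1-s^2)_+^{(m+1)/2}Q_{k-2}^{(m+4)}(s). \tag{12}
$$

By (11), $\sup_s|c_k(s)|\asymp|c_k(0)|\asymp\varepsilon_m$.

**Lemma B.1.** *For $v\in\mathbb R^d$, let $v_E=Pv$, and let $v_\perp$ be the projection of $v$ onto $E^\perp$. Then*

$$
\mathbb E_x\big[y(x)|v\cdot x|\big]=\lambda\,\psi(v_E)\,H\Big(\frac{|v_\perp|}{|v_E|}\Big),\qquad H(\tau)=\mathbb E\Big(1+\frac{\tau^2}U\Big)^{-(k-1)/2}, \tag{13}
$$

*where $|\lambda|\asymp\varepsilon_m$ and $U\sim\mathrm{Beta}(\frac m2+1,\frac{k-1}2)$. The right side is zero if $v_E=0$. The function $H$ is positive and decreasing, $H(0)=1$, and for each fixed integer $p\ge1$,*

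$$
\Big|\frac{dH}{d(\tau^2)}\Big|\le k^2,\qquad H(\tau)\le C_p(k\tau)^{-2p},\qquad H(\tau)\le(1+\tau^2)^{-(k-1)/2}. \tag{14}
$$

*Proof.* Write $\psi(z)=q(z)|z|^{1-k}$, with $q$ a homogeneous harmonic polynomial of degree $k$. Insert

$$|z|^{1-k}\propto\int_0^\infty s^{(k-3)/2}e^{-s|z|^2/2}\,ds$$

and substitute $u=1/(1+s)$. Up to a factor depending only on $k$ and $m$, the left side of (13) becomes

$$
\int_0^1\Big(\frac{1-u}u\Big)^{\frac{k-3}2}u^{\frac m2-2}\;\mathbb E\Big[q(\sqrt uX)\,\big|\sqrt u\,v_E\cdot X+|v_\perp|X'\big|\Big]\,du,
$$

where $(X,X')$ is standard Gaussian in $\mathbb R^{m+1}$. The polynomial $q$ is also harmonic on $\mathbb R^{m+1}$. By Funk–Hecke, the expectation is therefore proportional to

$$u^kq(v_E)\,(u|v_E|^2+|v_\perp|^2)^{(1-k)/2}.$$

Collecting powers of $u$ gives (13), with density proportional to $u^{m/2}(1-u)^{(k-3)/2}$. Taking $v_\perp=0$ and using (12) gives $\lambda=mc_k(0)$.

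The first bound in (14) follows from $\mathbb EU^{-1}=(m+k-1)/m$. The second follows from $(1+z)^{(k-1)/2}\ge c_p(kz)^p$ and $\mathbb EU^p\le C_pk^{-p}$. The third follows from $U\le1$. □

By (14), $H\ge\frac34$ on $[0,\frac1{2k}]$, and $H$ decays faster than any fixed power of $k\tau$. Hence, for standard Gaussian $b\in\mathbb R^n$,

$$
\mathbb E_b\big[H(|b|/s)^j\big]\asymp\min\{1,s/k\}^n\qquad(j=1,2;\ s>0). \tag{15}
$$

**Lemma B.2.** *Let $A$ have the form (10), with the singular values of $\bar M$ in a fixed compact subset of $(0,\infty)$. Then $\Gamma\le C\Gamma_0$, and $\Gamma\ge c\Gamma_0$ if $Z=0$. Along the flow,*

$$
\frac d{dt}\|Z\|\le\Big(-s_{\min}(B_1)^2+\frac{C\|w\|}{\mu\sqrt k}+\frac{C\|h\|^2}{\mu^2}\Big)\|Z\|. \tag{16}
$$

*Proof.* By (13),

$$
(\Phi_A^*y)(a,b)=\lambda\,\psi(M^\top a)H(\tau),\qquad \tau^2=\frac{|Z^\top a|^2+\nu^2|b|^2}{|M^\top a|^2}. \tag{17}
$$

Setting $Z=0$ can only increase its absolute value. The density of $M^\top a$ lies between constant multiples of two isotropic Gaussian densities with variances of order $\mu^2$. For those densities, angular integration uses only $\int Y^2=1$. Both bounds on $\Gamma$ then follow from (15).

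Next, $\dot Z=-B_1^\top B_1Z+\nabla_Z\rho-\frac12\nabla_Z\|h\|^2$. Since $\|\nabla_Z\tau^2\|\le C\|Z\|/\mu^2$, equations (14) and (17) give

$$\|\nabla_Z\rho\|\le C\varepsilon_mk^2\|Z\|\|w\|/\mu .$$

Here $\varepsilon_mk^2\le k^{-1/2}$ because $m\ge3$.

Finally, $h=g_w(z,\nu x_3)$, where $z=Mx_1+Zx_2$ is independent of $x_3$ and has covariance $\Sigma=MM^\top+ZZ^\top\succeq c\mu^2I$. The gradient of its log-density with respect to $Z$ has norm at most

$$C\|Z\|\mu^{-2}(1+z^\top\Sigma^{-1}z)\le C\|Z\|\mu^{-2}(1+|x|^2).$$

By homogeneity, $\mathbb E[h^2|x|^2]=(d+2)\|h\|^2$. Thus $\big\|\nabla_Z\|h\|^2\big\|\le C\|Z\|\|h\|^2/\mu^2$, which proves (16). □

Call a matrix of the form (10) *regular* if

$$
\|\bar M-I\|\le\frac1{\log k},\qquad \|Z\|\le e^{-\sqrt k},\qquad 1\le\|A\|\le\min\{\mu\log k,\;k^d\}. \tag{18}
$$

**Lemma B.3.** *If $A$ is regular, then $\Gamma\asymp\Gamma_0$, and the following hold.*

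*(i) For each fixed $\eta\in(0,1)$, there is $u_\eta$ with $\|\Phi_Au_\eta-y\|\le\eta$ and $\|u_\eta\|\le C_\eta/\Gamma$.*

*(ii) For every $h\in L^2$, we have $\|\Phi_A^*(y-h)\|\ge\Gamma\,(1-C/\log k-C\|h\|)$.*

*Proof.* For regular $A$, $\Gamma_0$ lies between two fixed powers of $k$. By (9), replacing $Z$ by zero causes errors smaller than any power of $k$. We may therefore assume $Z=0$, provided that we prove (i) with error $\eta/2$. Lemma B.2 gives $\Gamma\asymp\Gamma_0$.

Let $\pi_M$ be the density of $M^\top a$, let $\pi_\mu$ be that of $N(0,\mu^2I_m)$, and put $\chi=\pi_\mu/\pi_M$. Then $|\log\chi(v)|\le C(1+|v|^2/\mu^2)/\log k$, so

$$
\chi^2\pi_M\le C\pi_{2\mu},\qquad(\chi-1)^2\pi_M\le C(\log k)^{-2}\pi_{2\mu}. \tag{19}
$$

For (i), let $s=\min\{1,\eta\mu/(2dk|\nu|)\}$. Let $\varrho$ be the density of $N(0,s^2I_n)$ relative to $N(0,I_n)$, so that $\|\varrho\|^2\le s^{-n}$. Define

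$$
u_\eta(a,b)=(\lambda\mu^2)^{-1}\chi(M^\top a)\,\psi(M^\top a)\,\varrho(b).
$$

By (19), $\|u_\eta\|\le Cs^{-n/2}/(\varepsilon_m\mu)\le C_\eta/\Gamma$. Applying (13) with the roles of input and feature exchanged gives

$$
(\Phi_Au_\eta)(x)=y(x)\,H\Big(\frac{s|\nu||x_3|}{\mu|x_1|}\Big).
$$

Since $1-H(\tau)\le\min\{1,k^2\tau^2\}\le k\tau$, this differs from $y$ by at most $\eta/2$ in norm.

For (ii), let $u=\Phi_A^*y$ and $u'=\chi(M^\top a)\,u$. By (15) and (19), $\|u'-u\|\le C\Gamma/\log k$. Moreover,

$$
(\Phi_Au')(x)=\lambda\,\mathbb E_{v\sim\pi_\mu,\,b}\big[\psi(v)\,H(|\nu||b|/|v|)\,|v\cdot x_1+\nu b\cdot x_3|\big].
$$

Integrate over the direction of $v$ using (12), and then use (15) with $j=1$. This yields

$$
|(\Phi_Au')(x)|\le C\varepsilon_m^2|y(x)|\;\mathbb E\big[|v|^2H(|\nu||b|/|v|)\big]\le C\Gamma^2|y(x)| .
$$

Hence

$$\langle\Phi_A^*(y-h),u'\rangle=\langle u,u'\rangle-\langle h,\Phi_Au'\rangle\ge\Gamma^2(1-C/\log k-C\|h\|).$$

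Since $\|u'\|\le\Gamma(1+C/\log k)$, claim (ii) follows. □

## C Typical Harmonics

This section defines typical harmonics and shows that they have probability close to one.

For a unit vector $e\in\mathbb R^m$, let $\mathcal E_e$ denote Gaussian averaging over the coordinate along $e$. We call $Y$ *typical* if the following hold, with a sufficiently large constant $C$ depending only on $d$.

- **(T1)** $\|Y\|_\infty\le C\sqrt{\log k}$.
- **(T2)** $\|\mathcal E_e\psi\|\le Ck^{-1/8}$ for every unit $e$.
- **(T3)** Let $A,A'$ have the form (10), with the same $n\le d-m$, $Z=Z'=0$, $\mu=\mu'=1$ and $|\nu|,|\nu'|\le k$. Suppose that $\|M-I\|,\|M'-I\|\le\frac12$ and $\|M-M'\|\ge k^{-1/2}$. Then
$$|\langle\Phi_A^*y,\Phi_{A'}^*y\rangle|\le Ck^{-1/8}\,\Gamma(A)\,\Gamma(A').$$

**Lemma C.1.** *For large even $k$, a uniformly random unit harmonic of degree $k$ is typical with probability at least $1-1/k$.*

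*Proof.* The space of harmonics has dimension $N\ge k$, and $\mathbb E[Y(\theta)Y(\theta')]=Q_k^{(m)}(\theta\cdot\theta')$. By (11), this covariance is at most $C(k\sin\beta)^{-1/4}$ in absolute value at angle $\beta$. We use Lévy's inequality [13]: a $K$-Lipschitz function of $Y$ deviates from its mean by more than $s$ with probability at most $2e^{-cNs^2/K^2}$.

Property (T1) is known [9]. Indeed, evaluation at a point is $\sqrt N$-Lipschitz with mean zero, and Bernstein's inequality reduces the supremum to a $\frac1{2k}$-net.

For (T2), let $z=z_0+se$ and $z'=z_0+s'e$, where $z_0\in e^\perp$, $s$ and $s'$ are independent standard Gaussians. Since $|z\wedge z'|=|z_0||s-s'|$, the covariance bound gives $\mathbb E_Y\|\mathcal E_e\psi\|^2\le Ck^{-1/4}$. The norm $\|\mathcal E_e\psi\|$ is $1$-Lipschitz in $Y$. It is $Ck$-Lipschitz in $e$, because a rotation through an angle $\beta$ moves $\psi$ by at most $k\beta$ in norm. Lévy's inequality and a union bound over a $k^{-2}$-net give (T2).

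For (T3), fix $A$ and $A'$. By (17), the inner product divided by $\Gamma_0(A)\Gamma_0(A')$ is

$$
\mathcal Q(Y)=\int Y\Big(\frac{M^\top\theta}{|M^\top\theta|}\Big)\,Y\Big(\frac{M'^\top\theta}{|M'^\top\theta|}\Big)\,\Psi(\theta)\,d\theta .
$$

Here $\Psi$ does not depend on $Y$, and $0\le\Psi\le C$ by Cauchy–Schwarz and (15). Both maps of the sphere have Jacobians bounded above and below. Thus $\mathcal Q$ is $C$-Lipschitz on unit harmonics.

For a matrix $K$, the quadratic map $\zeta\mapsto\zeta\wedge K\zeta$ depends linearly on $K$ and vanishes exactly when $K$ is scalar. The matrices $M$ and $M'$ have equal norms and positive inner product, so $M'^\top M^{-\top}$ is at distance at least $ck^{-1/2}$ from the scalars. Some coordinate of $M^\top\theta\wedge M'^\top\theta$ is therefore a quadratic form $q$ of norm at least $ck^{-1/2}$.

The Carbery–Wright inequality [10] states that $\mathbb P(|q(X)|\le s\|q\|)\le C\sqrt s$ for standard Gaussian $X$. By homogeneity, $\int|q|^{-1/4}d\theta\le C\|q\|^{-1/4}$. The covariance bound now gives $|\mathbb E\mathcal Q|\le Ck^{-1/8}$. Lévy's inequality gives $|\mathcal Q|\le Ck^{-1/8}$ outside an event of probability $2e^{-ck^{3/4}}$.

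The admissible pairs lie in a ball of radius $Ck$ in a fixed dimension, and $\Gamma\asymp\Gamma_0\ge k^{-C}$ on them. By (9), it suffices to take a union bound over a net of polynomial size. □

## D Proof of the Rank Law

This section proves Theorem 3.1.

If $r<m$, then $\operatorname{rank}(BA)<m$, so $\ell^2\ge1$ and $\mathcal L\ge\frac12$. There is also a unit $e$ with $AP^\top e=0$, and $h$ is constant in the direction $P^\top e$. By (T2),

$$\rho\le Ck^{-1/8}\|h\|\le Ck^{-1/8}\big(1+\sqrt{2\mathcal L(0)}\big).$$

This proves (a). From now on, $r\ge m$ and $\varepsilon=\varepsilon_r\le k^{-5/2}$.

**Step 1: the linear flow aligns the channels.** First consider the flow $W^\circ$ of $\frac12\ell^2$ alone, with $w=0$ and $\nu$ constant. In an eigenbasis of $M(0)$, the rows of $Z(0)$ are orthogonal. The flow splits into $m$ systems for a diagonal entry $\alpha$ of $M$, a row norm $\zeta$ of $Z$ and a diagonal entry $\beta$ of $B_1$:

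$$
\dot\alpha=\beta(1-\alpha\beta),\qquad\dot\zeta=-\beta^2\zeta,\qquad\dot\beta=\alpha-\beta(\alpha^2+\zeta^2).
$$

Each is the gradient flow of $l=\frac12(1-\alpha\beta)^2+\frac12\beta^2\zeta^2$ and conserves $\alpha^2+\zeta^2-\beta^2=1$.

Since $l\le\frac12$, we have $\beta^2(1+\beta^2)\le5$, so the solution is bounded. Since $\dot\beta(0)=\alpha(0)>0$, we have $l<\frac12$ for $t>0$. Thus $\alpha\beta>0$ for $t>0$, and $\alpha\beta\ge c$ for $t\ge1$. It follows that $\alpha\ge c$ at all times and $\beta\ge c$ for $t\ge1$.

Now $\dot l\le-2\beta^2l$, and the speed is $O(\sqrt l)$. Hence $W^\circ$ converges exponentially to a point $W_\infty$ with

$$M=\alpha_\infty I,\qquad Z=0,\qquad B_1=\alpha_\infty^{-1}I,\qquad \alpha_\infty^2=\tfrac{1+\sqrt5}2 .$$

**Step 2: the plateau.** Fix a small neighborhood of the closure of this trajectory. While the true flow stays in it, Lemma B.2, (8) and (9) give

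$$
\Gamma\le C\varepsilon,\qquad\|w\|+\|h\|\le C\varepsilon t,\qquad|\rho|\le C\varepsilon^2t. \tag{20}
$$

By (9), the oscillatory loss exerts a force of at most $\|y-h\|\|w\|\le C\varepsilon t$ on $A$.

Let $t_0=c_0\log k$ with $c_0$ small. Gronwall's inequality gives $\|W-W^\circ\|\le C\varepsilon e^{Ct}\le1/k$ on $[0,t_0]$. Hence $\|W(t_0)-W_\infty\|\le Ck^{-c}$.

Near $W_\infty$ we have $s_{\min}(B_1)\ge c$, and therefore

$$\dot\ell\le-c\ell+C\varepsilon t,\qquad \|(\dot A,\dot B)\|\le C(\ell+\varepsilon t).$$

Integrating up to $t_1=k$ shows that $\|W-W_\infty\|\le Ck^{-c}$ on $[t_0,t_1]$, and that $\ell(t_1)\le C\varepsilon k$. By (6) and (20), $G(t_1)\ge-C\varepsilon^2k^2$. For later times, (7) and $G\le\rho\le C\varepsilon^2t$ give

$$
\|W(t)-W(t_1)\|\le C\varepsilon(t+k^2). \tag{21}
$$

The flow therefore remains near $W_\infty$ until $t_3=c_1/\varepsilon$, for a small constant $c_1$. On $[0,t_3]$ we have $G\le\rho\le C\varepsilon$. This proves both lower bounds in (c).

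**Step 3: entry into the regular set.** On $[t_0,t_3]$ we have $\|h\|^2\le C\varepsilon$. This follows from (20) before $t_1$, and from (6) and the monotonicity of $G$ afterwards. By (16),

$$
\|Z(t)\|\le Ce^{-c(t-t_0)}\qquad(t_0\le t\le t_3). \tag{22}
$$

Put $t_2=k^{9/4}$, so that $t_2<t_3/2$. By (21) and (22), $A$ is regular on $[t_1,t_2]$, with $\|\bar M-I\|\le Ck^{-c}$.

At any time in $[t_1,t_3]$ at which $A$ is regular, Lemma B.3 gives

$$
\dot G\ge\|\dot w\|^2\ge\Gamma^2/4\ge c\varepsilon^2. \tag{23}
$$

In particular, $G(t_2)\ge c\varepsilon^2k^{9/4}-C\varepsilon^2k^2\ge\varepsilon^2$.

We now treat two stopping times together. In *case I*, $T=T_r$. In *case II*, $r=m$ and $T$ is the first time at which $\mathcal L\le\delta$. In both cases $T>t_3$.

Let $t^*$ be the supremum of the times $t\le T$ such that the solution exists and is regular on $[t_1,t]$. Steps 4–7 take place on $[t_2,t^*)$. Put $S=\Gamma\|w\|$. On this interval, by (6),

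$$
\varepsilon^2\le G\le\min\{S,\tfrac12\},\qquad\|h\|^2\le2S,\qquad\|y-h\|\le1,\qquad\int\frac{dG}G\le C\log k. \tag{24}
$$

**Step 4: a gradient inequality with sharp constant.** Take $u_\eta$ from Lemma B.3, with $\eta=\delta/2$. In case I, $\langle\dot w,u_\eta\rangle\ge1-\rho-\eta\ge\delta/2$, so

$$
\|\dot V\|\ge c\,\Gamma. \tag{25}
$$

In case II, either $\|y-h\|^2\ge\delta$ or $\ell^2\ge\delta$. In the first event, $\langle\dot w,u_\eta-w\rangle\ge\|y-h\|^2-\eta\ge\delta/2$, so $\|\dot w\|\ge c\min\{\Gamma,1/\|w\|\}$. In the second, the formula $\dot B_1=(I-B_1M)M^\top-B_1ZZ^\top$, regularity and $\|B\|\le\|A\|$ give $\|\dot B\|\ge c\mu\ge\Gamma$.

In both cases, therefore, the first of the following bounds holds. The second comes from Lemma B.3(ii):

$$
\|\dot V\|\|w\|\ge c_2\min\{S,1\},\qquad\|\dot V\|\|w\|\ge S\Big(1-\frac C{\log k}-C\sqrt S\Big). \tag{26}
$$

We claim that

$$
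\|\dot V\|\|w\|\ge\frac G{1+C\sqrt G+C/\log k}. \tag{27}
$$

Fix a small $g_0\le c_2$. If $G\ge g_0$, the first bound in (26) gives (27) with $C$ large. If $G<g_0$ and $S\ge G/c_2$, it gives $\|\dot V\|\|w\|\ge G$. In the remaining case, $G\le S<G/c_2<g_0/c_2$, and the second bound gives (27) when $g_0$ is small enough.

**Step 5: exponential growth of the gain.** Suppose that $t^*>t_3$. By (23), $G(t_3)\ge c\varepsilon$, while $\|A(t_3)\|\le C$. Since $\dot G\ge2\|\dot A\|\|\dot V\|$ and $\|w\|\le\|A\|$, inequality (27) yields

$$
\frac d{dt}\log\|A\|^2\le\Big(1+C\sqrt G+\frac C{\log k}\Big)\frac{\dot G}G .
$$

Both error terms have bounded integrals, by (24). Hence

$$
\|A\|^2\le CG/\varepsilon\qquad(t_3\le t<t^*). \tag{28}
$$

This has three consequences.

First, (27) gives $\dot G\ge cG^2/\|A\|^2\ge c\varepsilon G$. Since $G\le\frac12$,

$$
t^*\le C\varepsilon^{-1}\log k. \tag{29}
$$

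Second, if $n\ge1$ and $\nu\ne0$, then

$$c\varepsilon\|A\|^2\le G\le\Gamma\|A\|\le C\varepsilon\mu\,(\mu/|\nu|)^{n/2}\|A\|.$$

As $|\nu|\le\|A\|$, this forces $|\nu|\le C\mu$. Thus, for every $n$,

$$
\|A\|\le C\mu,\qquad\|A\|^2\le C/\varepsilon. \tag{30}
$$

By Step 2, (30) also holds on $[t_2,t_3]$, and (29) is immediate if $t^*\le t_3$.

Third, in case II we have $S\le C\varepsilon\|A\|^2\le C$. By (26), inequality (25) therefore holds in both cases.

**Step 6: the oscillation locks the shape of $M$.** Put

$$\hat w=\frac w{\|w\|},\qquad \hat u=\frac{\Phi_A^*y}\Gamma,\qquad \kappa=\frac GS\le\langle\hat w,\hat u\rangle\le1 .$$

By (25) and $\dot G=\|\dot W\|^2$, we have $\|\dot W\|/\|w\|\le C\dot G/S$. Together with $\|w\|\le\|A\|\le C\mu$, this gives

$$
\Big\|\frac{d\hat w}{dt}\Big\|+\Big\|\frac{d\bar M}{dt}\Big\|\le C\kappa\,\frac{\dot G}G. \tag{31}
$$

Let $\kappa_0=(\log k)^{-3}$. By (24), the times with $\kappa<\kappa_0$ contribute at most $C(\log k)^{-2}$ to the total variation of $\bar M$.

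By (31), the path of $\hat w$ has length $O(\log k)$. Divide time into $O(\log^4k)$ intervals, on each of which $\hat w$ moves by at most $\kappa_0/2$. Consider one such interval, with left endpoint $s$. At each of its times with $\kappa\ge\kappa_0$, we have $\langle\hat w(s),\hat u\rangle\ge\kappa_0/2$.

Suppose that $J$ of these times, $s_1,\dots,s_J$, have pairwise $k^{-1/2}$-separated values of $\bar M$. The vector $\hat u$ is unchanged when $A$ is rescaled, and deleting $Z$ changes it by less than any power of $k$. Property (T3) therefore gives

$$
(J\kappa_0/2)^2\le\Big\|\sum_{j=1}^J\hat u(s_j)\Big\|^2\le J+CJ^2k^{-1/8}.
$$

Thus $J\le8\kappa_0^{-2}$ for large $k$. Summing over the intervals, all values of $\bar M$ at times with $\kappa\ge\kappa_0$ lie in $O(\log^{10}k)$ balls of radius $k^{-1/2}$.

The function $t\mapsto\|\bar M(t)-I\|$ is absolutely continuous, so its range is an interval. By the two estimates above, this interval has measure at most $C(\log k)^{-2}+Ck^{-1/2}\log^{10}k$. The value at $t_2$ is at most $Ck^{-c}$. Hence

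$$
\|\bar M-I\|\le C(\log k)^{-2}. \tag{32}
$$

**Step 7: alignment persists.** By (24) and (30), $\|h\|^2\le C\varepsilon_m\mu^2$ and $\|w\|\le C\mu$. The growth rate in (16) is therefore at most $Ck^{-1/2}$. For $t\ge t_3$, (22) and (29) give

$$
\|Z(t)\|\le\exp\Big(-\frac c\varepsilon+\frac{C\log k}{\varepsilon\sqrt k}\Big)\le e^{-ck}.
$$

On $[t_2,t_3]$, the bound $\|Z\|\le e^{-ck}$ follows from (22).

Together with (8), (30) and (32), this makes every inequality in (18) strict up to $t^*$. The solution then extends beyond $t^*$ and remains regular, so $t^*=T$. Now (29) proves the upper bounds in (b) and (c). At time $T_r$ we have $G\ge0$, so $\|h\|^2\le2\rho$. This gives the cosine bound stated after the theorem.

**Step 8: the logarithm at rank $m$.** For $r=m$ and $t_3\le t\le T_m$, we have $\Gamma\le C\varepsilon\|A\|$. By (28),

$$c\varepsilon\|A\|^2\le G\le C\varepsilon\|A\|\|w\|,$$

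so $\|A\|\le C\|w\|$. By (8), $\|w(t)\|\le Ce^{C\varepsilon t}$. At time $T_m$ we need $1-\delta=\rho\le C\varepsilon\|w\|^2$. Hence $T_m\ge c\varepsilon^{-1}\log k$. □

## E Proof of the Limits on the Speedup

This section proves Theorem 4.1.

**Part (a).** By (13), (T1) and $H\le1$, every matrix $A$ satisfies $\Gamma(A)\le C\varepsilon_m\sqrt{\log k}\,\|A\|$. Hence $\rho\le C\varepsilon_m\sqrt{\log k}\,\|W\|^2$. By (7), $\|W(t)\|^2\le2\|W(0)\|^2+2t\mathcal L(0)$, and the claim follows.

**Part (b).** Choose $s_0>0$ such that the restriction of $A$ to $E^\perp$ has maximal rank whenever $\|A-A_0\|\le s_0$. Let $\bar\Gamma$ be the supremum of $\Gamma$ on this ball. Write $v=A^\top a$ for $a\in\mathbb R^r$, so that $|v_E|\le C|a|$.

If $r\le d-m$, then $|v_\perp|\ge c|a|$. The last bound in (14), together with (T1), gives $\bar\Gamma\le e^{-ck}$.

If $r>d-m$, the map $a\mapsto v_\perp$ has rank $d-m$. The directions with $|v_\perp|\le s|a|$ then have measure at most $Cs^{d-m}$. By (T1) and (14),

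$$
\bar\Gamma^2\le C\varepsilon_m^2\,k^{-(d-m)}\log k=C\varepsilon_d^2\log k .
$$

Without the linear component, $G(0)=0$. While $A$ stays in the ball, (6) and (7) give

$$\|W(t)-W(0)\|^2\le t\,\bar\Gamma\,\|w(t)\|\le t\,\bar\Gamma\,\|W(t)-W(0)\|.$$

Thus $A$ stays in the ball until time $s_0/\bar\Gamma$, and $\rho\le s_0\bar\Gamma=o(1)$ until then. This proves both lower bounds.

For $r=d$, the block $Z$ is empty and $M(0)=I$. In Appendix D, omit Step 1, set $\ell=0$, and take $W^\circ\equiv W_\infty=W(0)$. The matrix $B$ was used only to control $\ell$ and $Z$, and in case II. The argument for case I therefore applies and gives $T_d\le C\varepsilon_d^{-1}\log k$. □
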